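\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tod}{\overset{\mathcal{D}}{\longrightarrow}}

\title{A Short Proof of Asymptotic Normality for\\ Infinitely Imbalanced Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{gz} that the slope in logistic regression is asymptotically normal when the majority class grows and the size of the minority class stays fixed. After the intercept is shifted by $\log N$, one elementary inequality shows that the score is nearly linear on a small ball. This inequality yields the existence of the estimator, its consistency and its limit law together. No prior bound on the coefficients and no uniform law of large numbers is needed. From probability we use only the strong law of large numbers, the central limit theorem and Slutsky's lemma.
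\end{abstract}

\section{Introduction}

Logistic regression is often fitted to data in which one label is scarce. \citet{owen} modeled this situation by fixing $n$ observations with $y=1$ and letting the number $N$ of observations with $y=0$ tend to infinity. He found that the intercept diverges, while the slope tends to the solution $\beta_*\in\R^d$ of
\begin{equation}\label{eq:tilt}
\frac{\int e^{\beta_*\cdot x}\,x\,dF_0(x)}{\int e^{\beta_*\cdot x}\,dF_0(x)}=\bar x,
\end{equation}
where $F_0$ is the law of the majority class and $\bar x$ is the mean of the minority points. \citet{gz} described the fluctuations of the fitted slope $\beta_N$ around this limit:
\begin{equation}\label{eq:clt}
\sqrt N(\beta_N-\beta_*)\tod\mathcal N(0,\Sigma),\qquad \Sigma=H^{-1}VH^{-1},
\end{equation}
where, for $X\sim F_0$,
\begin{equation}\label{eq:HV}
H=\E\big[e^{\beta_*\cdot X}(X-\bar x)(X-\bar x)^T\big],\qquad
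V=\E\big[e^{2\beta_*\cdot X}(X-\bar x)(X-\bar x)^T\big].
\end{equation}
The purpose of this paper is to prove their theorem more simply.

The existing routes to \eqref{eq:clt} first locate the estimator and then expand the score. Goldman and Zhang take from Owen a bound on the intercept, a bound on the slope and the convergence $\beta_N\to\beta_*$. They then control the Hessian at a random intermediate point with a uniform law of large numbers and the Moore--Osgood theorem. The first stage needs further work: as \citet{gl} point out, Owen's criterion has an integral against $F_0$ in place of the majority sample. Glasserman and Li prove consistency for the sample criterion, and for many other losses, when $F_0$ surrounds every minority point (see Definition~\ref{def:surround}).

The same regime had been studied under the name of noise contrastive estimation. \citet[Theorems 1 and 2]{rc} treat general unnormalized models. They prove consistency on the assumption that the estimators, with shifted intercept, stay in a compact set. They then show that the estimator is within $O(1/N)$ of the Monte Carlo maximum likelihood estimator, and apply the limit theorem of \citet{geyer} to the latter. For the exponential family generated by $F_0$ this leads to \eqref{eq:clt}, once existence and compactness have been checked.

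Our proof has no first stage. We expand the score at an explicit deterministic point and read off from the expansion that the maximizer lies nearby. The devices involved are known. The shift of the intercept by $\log N$ underlies the Poisson limit of logistic regression \citep{ws,sei} and is used by \citet{rc}. Trapping a root of the score in a small ball is classical \citep{as,fk}; \citet[Lemma 3]{clm} give a recent version for logistic regression. The principle that convexity gives consistency and normality at once is set out by \citet{hp}, and \citet{wang} applies it to rare events when the number of minority points also diverges. What we contribute is a way of combining these devices that reduces the present theorem to a single estimate, Lemma~\ref{lem:linear}.

Section 2 fixes the setting. Section 3 states and proves the theorem, and Section 4 compares the proof with the alternatives. The Appendix evaluates $\Sigma$ for a normal majority class.

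\section{Notation and Assumptions}

\begin{itemize}
\item Vectors are columns, and $|\cdot|$ is the Euclidean norm.

\item The minority points $x_1,\dots,x_n\in\R^d$ may depend on $N$. Their number $n\ge1$ and their mean $\bar x$ are fixed, and
\begin{equation}\label{eq:bounded}
\sup_N\max_{1\le j\le n}|x_j|<\infty.
\end{equation}

\item The majority points $X_1,X_2,\dots$ are independent copies of $X\sim F_0$. We write $Z=X-\bar x$.

\item The tilted moments of $F_0$ are finite:
\begin{equation}\label{eq:moments}
\E\big[e^{\beta\cdot X}(1+|X|^2)\big]<\infty\quad\text{for all }\beta\in\R^d.
\end{equation}
Say that $g$ has \emph{exponential growth} if $|g(x)|\le ce^{c|x|}$ for some $c>0$. For such $g$, the variable $g(X)$ has moments of all orders, because $e^{c|x|}\le\sum_{s\in\{-1,1\}^d}e^{cs\cdot x}$ for every $c>0$.

\item We pool the two classes by setting
\[
P_N[g]=\frac1N\Big(\sum_{i=1}^Ng(X_i)+\sum_{j=1}^ng(x_j)\Big).
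\]
Let $g$ be continuous with exponential growth. By \eqref{eq:bounded}, the minority points contribute $O(1/N)$ to $P_N[g]$. The strong law and the central limit theorem therefore give
\begin{equation}\label{eq:limits}
P_N[g]\to\E g(X)\ \text{ a.s.},\qquad
\sqrt N\big(P_N[g]-\E g(X)\big)\tod\mathcal N\big(0,\operatorname{Cov}g(X)\big).
\end{equation}
\end{itemize}

With the covariates centered at $\bar x$, the log-likelihood is
\begin{equation}\label{eq:loglik}
\mathcal L_N(\alpha,\beta)=n\alpha-\sum_{j=1}^n\log\big(1+e^{\alpha+\beta\cdot(x_j-\bar x)}\big)-\sum_{i=1}^N\log\big(1+e^{\alpha+\beta\cdot(X_i-\bar x)}\big).
\end{equation}
Overlap between the classes is expressed by the following condition of \citet{owen}.

\begin{definition}\label{def:surround}
$F_0$ surrounds $\bar x$ if there are $\epsilon,\delta>0$ such that $\mathbb P(\omega\cdot(X-\bar x)>\epsilon)>\delta$ for every unit vector $\omega$.
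\end{definition}

\section{Main Results}

\begin{theorem}[\citealp{gz}]\label{thm:main}
Suppose that \eqref{eq:bounded} and \eqref{eq:moments} hold and that $F_0$ surrounds $\bar x$. Then:
\begin{enumerate}
\item[(i)] Equation \eqref{eq:tilt} has a unique solution $\beta_*$, and $H$ is positive definite.
\item[(ii)] Almost surely, $\mathcal L_N$ has a unique maximizer $(\alpha_N,\beta_N)$ for all large $N$, and $\beta_N\to\beta_*$.
\item[(iii)] $\sqrt N(\beta_N-\beta_*)\tod\mathcal N(0,H^{-1}VH^{-1})$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

Goldman and Zhang also assume that $F_0$ has a density and that $\det H>0$. We need neither assumption. The words ``for all large $N$'' are implicit in their statement and cannot be dropped: if $n=1$, a hyperplane strictly separates the classes with probability at least $\delta^N$, and then there is no maximizer. Whenever there is no unique maximizer we set $(\alpha_N,\beta_N)=0$. By (ii), this convention has no effect on (iii).

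For a normal majority class we recover their explicit formula, which is computed in the Appendix.

\begin{corollary}[\citealp{gz}]\label{cor:normal}
If $d=1$ and $F_0=\mathcal N(\mu,\sigma^2)$, then
\[
\beta_*=\frac{\bar x-\mu}{\sigma^2},\qquad
\Sigma=\frac{\sigma^2+(\bar x-\mu)^2}{\sigma^4}\,e^{(\bar x-\mu)^2/\sigma^2}.
\]
\end{corollary}

The idea of the proof is as follows. When the intercept is near $-\log N$, replacing the logistic function by the exponential changes the score by $O(1/N)$. Replacing the exponential by its tangent, on a ball of radius $r$, changes it by $O(r^2)$. For $r\ge N^{-1/2}$ both errors are $O(r^2)$, which is small compared with the linear term.

We first find the center of the ball.

\begin{lemma}\label{lem:center}
The function $M(\beta)=\E e^{\beta\cdot Z}$ has a positive definite Hessian everywhere, and it has exactly one critical point.
\end{lemma}

\begin{proof}
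By \eqref{eq:moments} we may differentiate under the expectation. Definition~\ref{def:surround} gives $\omega^T\nabla^2M(\beta)\,\omega=\E[e^{\beta\cdot Z}(\omega\cdot Z)^2]>0$ for every unit vector $\omega$. With $\omega$ in the direction of $\beta$, it also gives $M(\beta)\ge\delta e^{\epsilon|\beta|}$. So $M$ is strictly convex and attains its minimum.
\end{proof}

Equation \eqref{eq:tilt} says that $\nabla M(\beta_*)=0$, and $H=e^{\beta_*\cdot\bar x}\,\nabla^2M(\beta_*)$. Lemma~\ref{lem:center} therefore proves (i). Now put
\[
\theta_*=\Big(\log\frac n{M(\beta_*)},\ \beta_*\Big),\qquad v(x)=(1,\ x-\bar x),\qquad w(x)=e^{\theta_*\cdot v(x)}.
\]
Thus $w(x)=\kappa e^{\beta_*\cdot x}$ for a constant $\kappa>0$. Since $\E w(X)=n$ and $\E[w(X)Z]=0$,
\begin{equation}\label{eq:J}
\E[wv]=(n,0),\qquad J:=\E[wvv^T]=\begin{pmatrix}n&0\\0&\kappa H\end{pmatrix}.
\end{equation}
Maximizing $\mathcal L_N$ is the same as minimizing
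\[
f_N(u)=-\mathcal L_N\big(\theta_*-(\log N,0)+u\big),\qquad u\in\R^{d+1}.
\]
We describe $\nabla f_N$ by three averages, none of which depends on $u$:
\[
S_N=P_N[wv]-(n,0),\qquad J_N=P_N[wvv^T],\qquad B_N=P_N\big[w^2|v|e^{2|v|}+w|v|^3e^{|v|}\big].
\]
Each integrand is continuous with exponential growth, so \eqref{eq:limits} applies to it.

\begin{lemma}\label{lem:linear}
If $N^{-1/2}\le r\le1$ and $|u|\le r$, then
\[
|\nabla f_N(u)-S_N-J_Nu|\le B_Nr^2.
\]
\end{lemma}

\begin{proof}
Write $t=u\cdot v$, so that $|t|\le r|v|\le|v|$. Differentiating \eqref{eq:loglik} gives
\[
\nabla f_N(u)=P_N\Big[\frac{we^t}{1+we^t/N}\,v\Big]-(n,0),
\qquad\text{while}\qquad
S_N+J_Nu=P_N\big[w(1+t)\,v\big]-(n,0).
\]
We have $|y/(1+y/N)-y|\le y^2/N$ for $y\ge0$, and $|e^t-1-t|\le t^2e^{|t|}$. Hence
\[
\Big|\frac{we^t}{1+we^t/N}-w(1+t)\Big|\le\frac{w^2e^{2t}}N+wt^2e^{|t|}\le r^2\big(w^2e^{2|v|}+w|v|^2e^{|v|}\big).
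\]
Multiply by $|v|$ and apply $P_N$.
\end{proof}

The lemma holds for every data set, so the radius may depend on the data.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove (ii) and (iii). Let $3\lambda>0$ be the smallest eigenvalue of $J$, and take
\[
r_N=N^{-1/2}+|S_N|/\lambda.
\]
By \eqref{eq:limits} and \eqref{eq:J}, almost surely $r_N\to0$, $J_N\to J$, and $B_N$ has a finite limit. So almost surely, for all large $N$,
\begin{equation}\label{eq:good}
r_N\le1,\qquad J_N\succeq2\lambda I,\qquad B_Nr_N<\lambda.
\end{equation}

Suppose that \eqref{eq:good} holds. On the sphere $|u|=r_N$, Lemma~\ref{lem:linear} and $|S_N|\le\lambda r_N$ give
\[
u\cdot\nabla f_N(u)\ \ge\ 2\lambda r_N^2-\lambda r_N^2-B_Nr_N^3\ >\ 0.
\]
The minimum of $f_N$ over the ball $|u|\le r_N$ is therefore attained at an interior point $u_N$, where $\nabla f_N(u_N)=0$. At every $u$, the Hessian of $f_N$ is, like $J_N$, a sum of positive multiples of $vv^T$ over the data points. It thus has the same kernel as $J_N$ and is positive definite. Hence $f_N$ is strictly convex, and $u_N$ is its unique global minimizer. The last $d$ coordinates of $u_N$ are $\beta_N-\beta_*$, and $|u_N|\le r_N\to0$. This proves (ii).

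At $u=u_N$, Lemma~\ref{lem:linear} reads $|S_N+J_Nu_N|\le B_Nr_N^2$. By \eqref{eq:limits} we have $\sqrt NS_N\tod\xi\sim\mathcal N(0,\operatorname{Cov}(wv))$, and in particular $r_N^2=O_P(1/N)$. Since \eqref{eq:good} holds with probability tending to one,
\begin{equation}\label{eq:expansion}
u_N=-J_N^{-1}S_N+O_P(1/N),
\end{equation}
and Slutsky's lemma gives $\sqrt Nu_N\tod-J^{-1}\xi$. The last $d$ coordinates of $\xi$ have covariance $\E[w^2ZZ^T]=\kappa^2V$. By \eqref{eq:J}, the last $d$ coordinates of $-J^{-1}\xi$ are then centered normal with covariance
\[
(\kappa H)^{-1}\,\kappa^2V\,(\kappa H)^{-1}=H^{-1}VH^{-1}.
\]
This proves (iii).
\end{proof}

\section{Discussion}

The simplification comes from the choice of the point of expansion. \citet{gz} expand in $\beta$ with the intercept held at its random fitted value, so they must know in advance that $e^{\alpha_N}=O(1/N)$ and $\beta_N\to\beta_*$. We expand in both parameters at $\theta_*-(\log N,0)$, and both facts come out as consequences. Carrying the intercept along adds no work, because $J$ is block diagonal. Laws of large numbers are applied only to three fixed functions, so there is no random intermediate point and no interchange of limits.

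In comparison with \citet{rc}, who allow nonconcave models and dependent samples, there is no compactness hypothesis to verify and no second estimator to analyze. One could also apply the Basic Corollary of \citet{hp} to $s\mapsto Nf_N(s/\sqrt N)$. That would still require a Taylor estimate like Lemma~\ref{lem:linear}, and it would rest in addition on their two lemmas on random convex functions. Our estimate is already uniform on the ball, so the one-line computation on the sphere takes the place of both.

The proof also gives somewhat more than Theorem~\ref{thm:main} states. The first coordinate of $u_N\to0$ shows that $Ne^{\alpha_N}\to n/M(\beta_*)$ almost surely. Moreover $J_N-J=O_P(N^{-1/2})$ by \eqref{eq:limits}, so \eqref{eq:expansion} yields
\[
\beta_N-\beta_*=-\frac1N\sum_{i=1}^NH^{-1}e^{\beta_*\cdot X_i}(X_i-\bar x)+O_P(1/N).
\]
The arrangement of the minority points around their mean thus affects the slope only by $O_P(1/N)$.

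\section{Appendix}

\begin{proof}[Proof of Corollary~\ref{cor:normal}]
A normal law satisfies \eqref{eq:moments} and surrounds every point. With $\Delta=\bar x-\mu$,
\[
M(\beta)=e^{-\beta\Delta+\sigma^2\beta^2/2},\qquad M''(\beta)=\big(\sigma^2+(\sigma^2\beta-\Delta)^2\big)M(\beta).
\]
So $\beta_*=\Delta/\sigma^2$, $M''(\beta_*)=\sigma^2e^{-\Delta^2/(2\sigma^2)}$ and $M''(2\beta_*)=\sigma^2+\Delta^2$. By \eqref{eq:HV}, $\Sigma=M''(2\beta_*)/M''(\beta_*)^2$, which is the stated formula.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Aitchison and Silvey(1958)]{as}
J.~Aitchison and S.~D. Silvey.
Maximum-likelihood estimation of parameters subject to restraints.
\emph{Annals of Mathematical Statistics}, 29:813--828, 1958.

\bibitem[Chardon et~al.(2024)]{clm}
H.~Chardon, M.~Lerasle, and J.~Mourtada.
Finite-sample performance of the maximum likelihood estimator in logistic regression.
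arXiv:2411.02137, 2024.

\bibitem[Fahrmeir and Kaufmann(1985)]{fk}
L.~Fahrmeir and H.~Kaufmann.
Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models.
\emph{Annals of Statistics}, 13:342--368, 1985.

\bibitem[Geyer(1994)]{geyer}
C.~J. Geyer.
On the convergence of Monte Carlo maximum likelihood calculations.
\emph{Journal of the Royal Statistical Society, Series B}, 56:261--274, 1994.

\bibitem[Glasserman and Li(2021)]{gl}
P.~Glasserman and M.~Li.
Linear classifiers under infinite imbalance.
arXiv:2106.05797, 2021; revised October 2022.

\bibitem[Goldman and Zhang(2022)]{gz}
D.~Goldman and B.~Zhang.
Asymptotic inference for infinitely imbalanced logistic regression.
arXiv:2204.13231, 2022.

\bibitem[Hjort and Pollard(1993)]{hp}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
Preprint, 1993; arXiv:1107.3806.

\bibitem[Owen(2007)]{owen}
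A.~B. Owen.
Infinitely imbalanced logistic regression.
\emph{Journal of Machine Learning Research}, 8:761--773, 2007.

\bibitem[Riou-Durand and Chopin(2018)]{rc}
L.~Riou-Durand and N.~Chopin.
Noise contrastive estimation: asymptotics, comparison with MC-MLE.
arXiv:1801.10381, 2018.

\bibitem[Sei(2013)]{sei}
T.~Sei.
Infinitely imbalanced binomial regression and deformed exponential families.
arXiv:1303.7297, 2013.

\bibitem[Wang(2020)]{wang}
H.~Wang.
Logistic regression for massive data with rare events.
arXiv:2006.00683, 2020.

\bibitem[Warton and Shepherd(2010)]{ws}
D.~I. Warton and L.~C. Shepherd.
Poisson point process models solve the ``pseudo-absence problem'' for presence-only data in ecology.
\emph{Annals of Applied Statistics}, 4:1383--1402, 2010.

\end{thebibliography}
}

\end{document}
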